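# THE NUMBER OF CONVEX PERTURBATIONS THAT DETERMINE THE AFFINE TOPOLOGY FOR $\ell_\infty$ IS INDEPENDENT OF ZFC

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Beer's affine topology on the proper, lower semicontinuous, convex functions on a normed space is the weakest one for which the infimum, and addition of each continuous convex function, are continuous. We ask how many continuous convex functions are needed in this description if the continuous affine functions are not counted. For $\ell_\infty$ the number lies between $\aleph_1$ and $\mathfrak c$. We show that it is $\aleph_1<\mathfrak c$ when $\aleph_2$ Cohen reals are added to a model of CH. Starting from GCH and any regular cardinals $\aleph_2\le\kappa\le\theta$, we produce a cardinal preserving extension in which it is $\kappa$ and $\mathfrak c=\theta$.

## INTRODUCTION

Epigraphical limits of convex functions need not respect optimal values, and in [3] Beer identified the remedy. Let $\Gamma(X)$ be the set of proper, lower semicontinuous, convex functions on a real normed space $X$. By Theorem 3.3 of [3], a net $\langle f_\lambda\rangle$ converges to $f$ in the *affine topology* $\tau_A$ on $\Gamma(X)$ exactly when

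$$\inf(f_\lambda+g)\to\inf(f+g)\tag{1}$$

for every continuous convex real function $g$. One would like a shorter list of perturbations, but the obvious candidates can fail. For example, in $\ell_\infty$ let $f_n$ and $f$ be the indicator functions of the points $e_0+e_n$ and $e_0$. Then (1) holds if $g$ is a continuous affine function plus a nonnegative multiple of the norm, and it fails for $g(x)=\|x-e_0\|$.

Let $\mathfrak n(X)$ be the least size of a family of continuous convex functions whose finite sums, together with continuous affine summands, suffice in (1) for all nets. Beer's proof uses only multiples of the functions $\|\cdot-x_0\|$, and it leads to the bound $\mathfrak n(\ell_\infty)\le\mathfrak c$. On the other side, $\ell_\infty$ has no equivalent Kadec norm, a fact going back to Lindenstrauss and Troyanski (see [8, §II.7], and [12] for a strengthening). The bound $\mathfrak n(\ell_\infty)\ge\aleph_1$ is essentially this fact.

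We show here that neither bound can be improved in ZFC, and that the truth can lie strictly between them. If $\aleph_2$ Cohen reals are added to a model of CH, then $\mathfrak n(\ell_\infty)=\aleph_1<\mathfrak c$ (Theorem 5.1). Given GCH and regular cardinals $\aleph_2\le\kappa\le\theta$, there is a cardinal preserving extension in which $\mathfrak n(\ell_\infty)=\kappa$ and $\mathfrak c=\theta$ (Theorem 5.2). These are also results in renorming theory, since $\mathfrak n(\ell_\infty)$ is the least number of continuous convex functions that generate the norm topology when adjoined to the weak topology.

The Kadec property has been tied to set convergence since the work of Borwein and Fitzpatrick [5] and Borwein and Vanderwerff [6]. Our lower bound adapts Haydon's use of increasing functions on trees [11], working modulo finite sets and in ccc extensions. The upper bound rests on a metric version of the interpolation property of Cohen extensions (compare [10]), and on a supremum of sums in the style of Deville's lemma [8, §VII.1]. Cohen extensions were applied to $\ell_\infty/c_0$ in [7], and forcing was used in [14] to obtain $C(K)$ spaces without Kadec–Klee norms. Another cardinal measure of the failure of a Banach space property is studied in [1]. We know of no earlier lower bound above $\aleph_1$, or upper bound below $\mathfrak c$, for the number considered here.

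## 2. PRELIMINARIES

We write $X'$ for the dual of $X$, $d(x,A)$ for distance, and $I(\cdot,C)$ for the indicator function of $C$. By Lemma 2.2 of [3], $\tau_A$ is generated by the sets

$$\{f:\inf(f-a)>0\}\qquad\text{and}\qquad\{f: f(x)<\alpha\text{ for some }x\in U\},$$

where $a$ is continuous and affine, $U$ is norm open, and $\alpha\in R$.

Let $\mathscr G$ be a family of continuous convex real functions on $X$. Let $\tau(\mathscr G)$ be the weakest topology on $\Gamma(X)$ making $f\to\inf(f+h)$ continuous whenever $h$ is a finite sum of members of $\mathscr G$ and continuous affine functions. Equivalently, it is the weakest topology for which the value functional is continuous and $f\to f+g$ is continuous for each $g$ that is in $\mathscr G$ or is continuous and affine. Beer's theorem gives $\tau(\mathscr G)\subset\tau_A$.

**Definition.** The family $\mathscr G$ is *determining* if $\tau(\mathscr G)=\tau_A$, and $\mathfrak n(X)$ is the least cardinality of a determining family. We call $\mathscr G$ a *Kadec family* if $\|x_\lambda-x\|\to0$ whenever $\langle x_\lambda\rangle$ is a net weakly convergent to $x$ with $g(x_\lambda)\to g(x)$ for every $g\in\mathscr G$.

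There is a reason for not counting affine functions. The set $\{f:\inf(f-y+1)>0\}$ contains no member of $X'$ other than $y$, so $\tau_A$ has weight at least $|X'|$. The size of the dual would thus swamp the count.

The following tool is in the vein of [5, 6], and we claim no novelty for it.

**Lemma 2.1.** *(a) Each determining family is a Kadec family. (b) Each Kadec family containing $\|\cdot\|^2$ is determining.*

*Proof.* (a) Let $\langle x_\lambda\rangle$ be as in the definition. Then $I(\cdot,\{x_\lambda\})$ converges to $I(\cdot,\{x\})$ in $\tau(\mathscr G)=\tau_A$. Apply (1) with $g=\|\cdot-x\|$.

(b) Let $\langle f_\lambda\rangle$ converge to $f$ in $\tau(\mathscr G)$. Subbasic sets of the first kind are $\tau(\mathscr G)$-open. So it is enough to fix $x$ with $f(x)<\infty$ and $\varepsilon>0$, and to find, for all large $\lambda$, a point $x'$ with $\|x'-x\|<\varepsilon$ and $f_\lambda(x')<f(x)+\varepsilon$.

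There are $g_1,\dots,g_m\in\mathscr G$, a number $\delta\in(0,\varepsilon)$, and a weak neighborhood $W$ of $x$ such that $\|x'-x\|<\varepsilon$ whenever $x'\in W$ and $|g_i(x')-g_i(x)|<\delta$ for all $i$. We may take $g_1=\|\cdot\|^2$. Put $h=g_1+\dots+g_m$ and $\rho=\delta/(m+1)$. Choose a continuous affine $a$ with $\inf(f-a)>0$ and $a(x)>f(x)-\rho$. Eventually $f_\lambda\ge a$, and we consider only such $\lambda$. By weak lower semicontinuity we may shrink $W$ so that

$$a>f(x)-\rho\quad\text{and}\quad g_i>g_i(x)-\rho\quad\text{on }W,\tag{2}$$

and so that $W=\{x':|\langle y_l,x'-x\rangle|<1\text{ for }l\le n\}$ with $y_l\in X'$.

Since $g_1$ grows quadratically and each $g_i$ has a continuous affine minorant, $a+h+y$ is bounded below for every $y\in X'$. Hence

$$\psi_\lambda(v)=\inf\Big(f_\lambda+h+\sum_l v_l\langle y_l,\cdot-x\rangle\Big)$$

is a finite concave function on $R^n$. These functions converge pointwise to the finite function $\psi$ defined in the same way from $f$, and $\psi\le f(x)+h(x)$. Such a net is eventually bounded on each cube, and so eventually equi-Lipschitz on each smaller cube. The convergence is therefore uniform on bounded sets.

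Let $L=f(x)+h(x)+\rho-\inf(a+h)>0$ and $P=L\max_l|\langle y_l,\cdot-x\rangle|$. Fenchel duality (see [3, §3]) gives

$$\inf(f_\lambda+h+P)=\sup\Big\{\psi_\lambda(v):\sum_l|v_l|\le L\Big\}.$$

Thus for large $\lambda$ there is $x'$ with $(f_\lambda+h+P)(x')<f(x)+h(x)+\rho$. This forces $P(x')<L$, so $x'\in W$. By (2), each of the $m+1$ numbers $f_\lambda(x')-f(x)$ and $g_i(x')-g_i(x)$ exceeds $-\rho$. Their sum is less than $\rho$, so each has absolute value less than $\delta$. The point $x'$ is as required. $\square$

**Example.** If $D$ is dense in $X$, the functions $\|\cdot-z\|$ with $z\in D$ form a Kadec family, because $\|x_\lambda-x\|\le\|x_\lambda-z\|+\|x-z\|$. Hence $\mathfrak n(\ell_\infty)\le\mathfrak c$.

For subsets of $\omega$, the symbols $\subset^*$ and $=^*$ denote inclusion and equality modulo finite sets, and $1_b\in\ell_\infty$ is the characteristic function of $b$. For forcing we follow [13]. We use these standard properties of a ccc poset. It preserves cardinals and cofinalities. Each countable set of ordinals in the extension lies inside a countable set of the ground model. If the poset has size at most $\mu$, and $\mu^\nu=\mu$ with $\nu$ infinite, then $\mu^\nu=\mu$ in the extension.

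## 3. LOWER BOUNDS FROM TREES

Let $\kappa$ be an uncountable regular cardinal. Let $T_\kappa$ be the tree of all functions from ordinals less than $\kappa$ into $\omega$, ordered by extension. The immediate successors of $t$ are the nodes $t^\frown n$ for $n\in\omega$. Each chain of size less than $\kappa$ has an upper bound. When we pass to a forcing extension, we keep the tree of the ground model.

**Definition.** A *realization* of $T=T_\kappa$ consists of subsets $a_t\subset^*c_t$ of $\omega$, for $t\in T$, such that

(i) $a_s\subset^*a_t$ and $c_t\subset^*c_s$ whenever $s\le t$;

(ii) $a_{t^\frown n}\setminus a_t$ is infinite, and $c_{t^\frown n}\cap c_{t^\frown m}\subset^*a_t$ whenever $n\ne m$.

**Lemma 3.1.** *Let $T$ be the tree $T_\kappa$ of a model $V$. The following holds in $V$ and in each ccc extension of $V$: given fewer than $\kappa$ nondecreasing functions from $T$ to $[-\infty,\infty]$, there is $t\in T$ such that all of them are constant on $\{s:s\ge t\}$.*

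*Proof.* Take names $\dot\mu_\xi$ ($\xi<\nu$) for the functions, where $\nu<\kappa$. Passing below a condition, we may assume that all conditions force them to be nondecreasing. We argue in $V$. Let $E_\xi$ consist of those $t$ for which all conditions force $\dot\mu_\xi$ to be constant on $\{s:s\ge t\}$. This set is closed upward.

We claim that every node has an extension in $E_\xi$. Otherwise we can build an increasing chain $\langle t_\alpha:\alpha<\omega_1\rangle$, conditions $p_\alpha$, and rationals $q_\alpha$ with

$$p_\alpha\Vdash\dot\mu_\xi(t_\alpha)<q_\alpha<\dot\mu_\xi(t_{\alpha+1}).$$

Uncountably many $q_\alpha$ have a common value $q$. Among their indices there are $\alpha<\beta$ with $p_\alpha$ and $p_\beta$ compatible. A common extension forces $q<\dot\mu_\xi(t_{\alpha+1})\le\dot\mu_\xi(t_\beta)<q$, which is absurd.

Now build a chain of length $\nu$ that meets every $E_\xi$, and let $t$ be an upper bound for it. $\square$

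The next lemma converts this stabilization into a lower bound. The finite errors in a realization are absorbed by using countably many functions on the tree for each perturbation.

**Lemma 3.2.** *Let $T$ be the tree $T_\kappa$ of a model $V$. Suppose that $T$ has a realization in $V$ or in some ccc extension of $V$. In that model, each Kadec family on $\ell_\infty$ has at least $\kappa$ members.*

*Proof.* Let $|\mathscr G|<\kappa$. For each finite sum $h$ of members of $\mathscr G$ and each finite sequence $u$ of zeros and ones, put

$$\mu_{h,u}(t)=\inf\{h(1_b):1_b\text{ extends }u,\text{ and }b=^*a_s\text{ for some }s\ge t\}.$$

These functions are nondecreasing, and there are fewer than $\kappa$ of them. Choose $t$ by Lemma 3.1, and let $x=1_{a_t}$. By (ii), the sets $c_{t^\frown n}\setminus a_t$ are almost disjoint, so there are pairwise disjoint sets $D_n=^*c_{t^\frown n}\setminus a_t$.

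Fix $h=g_1+\dots+g_k$ with $g_i\in\mathscr G$. We choose integers $0=m_0<m_1<\cdots$ and sets $b_n$ recursively. Given $m_n$, let $u$ consist of the first $m_n$ coordinates of $x$. Then

$$\mu_{h,u}(t^\frown n)=\mu_{h,u}(t)\le h(x).$$

So there are $s\ge t^\frown n$ and $b_n=^*a_s$ such that $b_n$ agrees with $a_t$ below $m_n$ and $h(1_{b_n})<h(x)+2^{-n}$. We have

$$a_t\subset^*a_{t^\frown n}\subset^*a_s\subset^*c_{t^\frown n}.$$

Hence the symmetric difference $b_n\triangle a_t$ is infinite and is almost contained in $D_n$. Choose $m_{n+1}>m_n$ with

$$b_n\triangle a_t\subset D_n\cup[m_n,m_{n+1}).$$

Put $x_n=1_{b_n}$, so that $\|x_n-x\|=1$. No integer belongs to more than two of the sets $b_n\triangle a_t$. Consequently $\sum_n|\langle y,x_n-x\rangle|\le2\|y\|$ for each $y\in\ell_\infty'$, and $x_n\to x$ weakly. Now $\liminf g_i(x_n)\ge g_i(x)$ for each $i$, while $\limsup h(x_n)\le h(x)$. It follows that $g_i(x_n)\to g_i(x)$ for each $i$.

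The point $x$ does not depend on $h$. Thus, given a weak neighborhood of $x$, a finite subset of $\mathscr G$, and $\varepsilon>0$, the neighborhood contains a point at distance one from $x$ where these finitely many functions are within $\varepsilon$ of their values at $x$. Such points form a net showing that $\mathscr G$ is not a Kadec family. $\square$

We first recover the classical bound.

**Theorem 3.3.** *The cardinal $\mathfrak n(\ell_\infty)$ is the least size of a Kadec family on $\ell_\infty$, and $\aleph_1\le\mathfrak n(\ell_\infty)\le\mathfrak c$.*

*Proof.* By Lemmas 2.1 and 3.2 and the example in §2, it suffices to realize $T_{\omega_1}$. We do so recursively, keeping $a_t\subset c_t$ and $c_t\setminus a_t$ infinite. At the root take $\varnothing$ and $\omega$. Given $t$, choose pairwise disjoint infinite subsets $P_n,Q_n$ ($n\in\omega$) of $c_t\setminus a_t$. Set $a_{t^\frown n}=a_t\cup P_n$ and $c_{t^\frown n}=a_t\cup P_n\cup Q_n$.

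If $t$ has limit length, let $t_0<t_1<\cdots$ be cofinal below $t$. Put $C_n=c_{t_0}\cap\dots\cap c_{t_n}$ and $b=\bigcup_n(a_{t_n}\cap C_n)$. Choose distinct integers $k_n\in C_n\setminus(a_{t_0}\cup\dots\cup a_{t_n})$, and let $K$ be the set of them. Then $a_t=b\setminus K$ and $c_t=b\cup K$ satisfy (i). $\square$

For taller trees this recursion may run into a Hausdorff gap, so we add a realization generically. The poset is the usual one for embedding a Boolean algebra in $\mathscr P(\omega)/\mathrm{fin}$ (compare [2]).

**Lemma 3.4.** *If $\kappa$ is uncountable and $\kappa^{<\kappa}=\kappa$, there is a ccc poset of size $\kappa$ that adds a realization of $T=T_\kappa$.*

*Proof.* Here $|T|=\kappa$. Let $\mathscr Z$ consist of the subsets

$$\alpha_t=\{r:r\le t\},\qquad\gamma_t=\{r:r\le t\text{ or }r\ge t\}\qquad(t\in T)$$

of $T$. We have $\alpha_t\subset\gamma_t$, and $s\le t$ implies $\alpha_s\subset\alpha_t$ and $\gamma_t\subset\gamma_s$. Also $\alpha_{t^\frown n}\setminus\alpha_t\ne\varnothing$, and $\gamma_{t^\frown n}\cap\gamma_{t^\frown m}=\alpha_t$ for $n\neq m$.

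A condition $p$ consists of an integer $n_p$, a finite set $F_p\subset\mathscr Z$, and a set $p(Z)\subset n_p$ for each $Z\in F_p$. Declare $q\le p$ provided

- $n_q\ge n_p$, $F_q\supset F_p$, and $q(Z)\cap n_p=p(Z)$ for $Z\in F_p$;
- for each $k\in[n_p,n_q)$ there is $r\in T$ such that, for all $Z\in F_p$, we have $k\in q(Z)$ if and only if $r\in Z$.

Two conditions with the same integer that agree on their common domain have their union as a common extension. The $\Delta$-system lemma therefore gives the ccc.

For $Z\in\mathscr Z$, let $\hat Z$ be the union of the sets $p(Z)$ over the generic filter. Each condition can be extended to include a given $Z$, and to include a new integer $k$ that follows a given $r\in T$. Consider a Boolean combination of finitely many members of $\mathscr Z$. If it is nonempty, the same combination of the sets $\hat Z$ is infinite, by density. If it is empty, that combination is contained in $n_p$ for any $p$ in the filter whose domain includes the sets involved. Hence $a_t=\hat\alpha_t$ and $c_t=\hat\gamma_t$ form a realization. $\square$

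## 4. SMALL KADEC FAMILIES IN COHEN EXTENSIONS

In this section $M$ is a model of ZFC, $\theta$ is an uncountable cardinal, and $G$ is generic over $M$ for the poset of finite partial functions from $\theta\times\omega$ to $2$. Let $X$ be the space $\ell_\infty$ of $M[G]$. For $A\subset\theta$ with $A\in M$, let $G_A$ be the part of $G$ on $A\times\omega$. Let $X_A$ be the norm closure in $X$ of the set of bounded sequences belonging to $M[G_A]$. This is a closed linear subspace, and it increases with $A$.

**Lemma 4.1.** *(a) Each $x\in X$ lies in $X_S$ for some $S\in M$ that is countable in $M$.*

*(b) If $|A|\le\kappa=\kappa^{\aleph_0}$ in $M$, then $X_A$ has a dense subset of size at most $\kappa$.*

*(c) If $A,B\in M$ and $x\in X_A$, then $d(x,X_B)=d(x,X_{A\cap B})$.*

*Proof.* Parts (a) and (b) follow from the usual description of names for reals by countable antichains.

For (c), by continuity it suffices to show that $d(x,X_{A\cap B})\le\|x-z\|$ for bounded sequences $x\in M[G_A]$ and $z\in M[G_B]$. Put $N=M[G_{A\cap B}]$. Then $G_{A\setminus B}\times G_{B\setminus A}$ is generic over $N$ for the product of the two corresponding posets. In $N$ there is a name $\dot x$ for $x$ in the first factor, and a name $\dot z$ for $z$ in the second.

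Let $r>\|x-z\|$ and $\delta>0$ be rational. Some pair $(p,q)$ in the generic filter forces $|\dot x(n)-\dot z(n)|<r$ for all $n$. Working in $N$, choose for each $n$ a condition $q_n\le q$ and a rational $w(n)$ such that $q_n$ forces $|\dot z(n)-w(n)|<\delta$. Then

$$(p,q_n)\Vdash|\dot x(n)-w(n)|<r+\delta.$$

This statement concerns only the first factor, so $p$ alone forces it. Hence $\|x-w\|\le r+\delta$, and $w\in N$. $\square$

We also need a separation device of Engelking and Karłowicz [9].

**Lemma 4.2.** *Suppose that $\kappa^{<\kappa}=\kappa$ and $\theta\le2^\kappa$. There is a family $\mathscr L$ of at most $\kappa$ subsets of $\theta$ such that, whenever $C\subset\theta$, $|C|<\kappa$, and $\eta\in C$, some $\Lambda\in\mathscr L$ has $\Lambda\cap C=\{\eta\}$.*

*Proof.* Choose distinct functions $r_\eta:\kappa\to2$ for $\eta<\theta$. Take all sets $\{\eta:r_\eta|E=u\}$, where $E\subset\kappa$, $|E|<\kappa$, and $u:E\to2$. Fewer than $\kappa$ coordinates distinguish $r_\eta$ from the other functions indexed by $C$. $\square$

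**Theorem 4.3.** *Suppose that in $M$ the cardinal $\kappa$ is uncountable, $\kappa^{<\kappa}=\kappa\le\theta\le2^\kappa$, and the following holds.*

(H) *There are sets $A_\eta\subset\theta$ ($\eta<\theta$), each of size at most $\kappa$, such that every countable $S\subset\theta$ is contained in one of them and has fewer than $\kappa$ distinct traces $S\cap A_\eta$.*

*Then in $M[G]$ there is a Kadec family on $\ell_\infty$ consisting of at most $\kappa$ Lipschitz convex functions. In particular, $\mathfrak n(\ell_\infty)\le\kappa$.*

*Proof.* Take $\mathscr L\in M$ from Lemma 4.2. For finite $F\subset\theta$, put $A(F)=\bigcup_{\eta\in F}A_\eta$ and $X(F)=X_{A(F)}$. By Lemma 4.1(b), we may choose a dense subset $\{z(F,\xi):\xi<\kappa\}$ of $X(F)$.

For $\eta<\theta$, let $\mathscr J_\eta$ consist of the sets $B\subset\theta$ in $M$ such that $B\cap A_\eta\subset A(E)$ for some finite $E\subset\eta$. This family is closed under finite unions. Hence

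$$\varphi_\eta(x)=\inf\{d(x,X_B):B\in\mathscr J_\eta\}$$

is the distance from $x$ to a linear subspace. In particular, it is a seminorm dominated by the norm.

Given $m\ge0$, sets $\Lambda_1,\dots,\Lambda_m\in\mathscr L$, an ordinal $\xi<\kappa$, and positive integers $j,k$, define

$$g(x)=\sup\Big\{\sum_{i=1}^m\varphi_{\eta_i}(x)+\frac1j\,\big\|x-z(\{\eta_1,\dots,\eta_m\},\xi)\big\|\Big\}.\tag{3}$$

The supremum is over all $(\eta_1,\dots,\eta_m)\in\Lambda_1\times\dots\times\Lambda_m$ with $\|z(\{\eta_1,\dots,\eta_m\},\xi)\|\le k$. We discard the parameters for which there is no such tuple. Each $g$ is finite, convex, and Lipschitz. Let $\mathscr G$ be the family of these functions, so that $|\mathscr G|\le\kappa$.

Fix $x\in X$ and $\varepsilon>0$. We shall find $g\in\mathscr G$ whose supremum at $x$ is attained at a term involving a point within $\varepsilon$ of $x$.

*First, few of the seminorms are nonzero at $x$.* Choose a countable $S\in M$ with $x\in X_S$. Let $C$ be the set of those $\eta$ such that $S\cap A_\eta\ne S\cap A_\zeta$ for all $\zeta<\eta$. Then $C\in M$, and $|C|<\kappa$ by (H). If $\eta\notin C$, then $S\cap A_\eta\subset A_\zeta$ for some $\zeta<\eta$, so that $S\in\mathscr J_\eta$. Thus

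$$\varphi_\eta(x)=0\qquad(\eta\notin C).\tag{4}$$

*Next, enough of them are nonzero.* Well-order the finite subsets of $\theta$ by letting $F'$ precede $F$ when the largest element of $F\triangle F'$ lies in $F$. Let $F$ be the first set with $r=d(x,X(F))<\varepsilon$. There is one, because $S$ lies in some $A_\eta$. We claim that

$$\varphi_\eta(x)\ge(\varepsilon-r)/2\qquad(\eta\in F).\tag{5}$$

Indeed, let $\eta\in F$, $B\in\mathscr J_\eta$, and $w\in X_B$. Choose a finite $E\subset\eta$ with $B\cap A_\eta\subset A(E)$, and put $F'=(F\setminus\{\eta\})\cup E$. Then $F'$ precedes $F$, and $B\cap A(F)\subset A(F')$. By Lemma 4.1(c),

$$d(w,X(F'))\le d(w,X_{B\cap A(F)})=d(w,X(F))\le\|w-x\|+r.$$

The minimality of $F$ gives $\varepsilon\le d(x,X(F'))\le2\|w-x\|+r$, which proves (5).

*We now choose $g$.* List $F$ as $\eta_1,\dots,\eta_m$. By (4) and (5) we have $F\subset C$, so there are $\Lambda_i\in\mathscr L$ with $\Lambda_i\cap C=\{\eta_i\}$. Choose $\xi$ so that $z=z(F,\xi)$ satisfies $\|x-z\|<\varepsilon$. Then choose $k\ge\|z\|$, and $j$ with $(\|x\|+k)/j\le(\varepsilon-r)/2$. Let $g$ be given by (3), and put $\Phi=\sum_i\varphi_{\eta_i}$.

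Any tuple in (3) other than $(\eta_1,\dots,\eta_m)$ replaces at least one $\eta_i$ by an ordinal outside $C$. By (4) and (5), its first sum at $x$ is at most $\Phi(x)-(\varepsilon-r)/2$. Its last term is at most $(\varepsilon-r)/2$. Therefore

$$g(x)=\Phi(x)+\frac1j\|x-z\|,\qquad\text{while}\qquad g\ge\Phi+\frac1j\|\cdot-z\|\ \text{ everywhere}.$$

Finally, suppose that $x_\lambda\to x$ weakly and that all members of $\mathscr G$ converge along the net to their values at $x$. Since $\liminf\Phi(x_\lambda)\ge\Phi(x)$, the last display yields $\limsup\|x_\lambda-z\|\le\|x-z\|$. Hence $\limsup\|x_\lambda-x\|\le2\varepsilon$. As $\varepsilon$ was arbitrary, $\mathscr G$ is a Kadec family. Adjoining $\|\cdot\|^2$ makes it determining, by Lemma 2.1. $\square$

## 5. THE VALUE OF $\mathfrak n(\ell_\infty)$

We begin with the ordinary Cohen model.

**Theorem 5.1.** *If $\aleph_2$ Cohen reals are added to a model of CH, then $\mathfrak n(\ell_\infty)=\aleph_1$ and $\mathfrak c=\aleph_2$ in the extension.*

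*Proof.* Apply Theorem 4.3 with $\kappa=\aleph_1$, $\theta=\aleph_2$, and $A_\eta=\{\zeta:\zeta<\eta\}$. A countable subset of $\omega_2$ is bounded and has only countably many initial segments, so (H) holds. CH gives $\kappa^{<\kappa}=\kappa$, and $\theta\le2^\kappa$ always holds. The lower bound is Theorem 3.3, and the value of $\mathfrak c$ is standard. $\square$

**Theorem 5.2.** *Assume GCH, and let $\aleph_2\le\kappa\le\theta$ be regular cardinals. There is a cardinal preserving forcing extension in which $\mathfrak n(\ell_\infty)=\kappa$ and $\mathfrak c=\theta$.*

*Proof.* First add $\theta$ subsets of $\kappa$ using conditions of size less than $\kappa$, and call the result $V$. This preserves cardinals and cofinalities, and adds no sequences of ordinals of length less than $\kappa$ [13, Chapter VII]. So in $V$ we have CH, $\kappa^{<\kappa}=\kappa$, $\theta^{\aleph_0}=\theta$, and $\theta\le2^\kappa$. In $V$, enumerate the countable subsets of $\theta$ as $\langle A_\eta:\eta<\theta\rangle$, and let $T=T_\kappa$.

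Next force with the poset of Lemma 3.4 to obtain $M$. This poset is ccc of size $\kappa$, so $M$ still satisfies $\kappa^{<\kappa}=\kappa$, $\theta^{\aleph_0}=\theta$, and $\theta\le2^\kappa$. Each countable $S\subset\theta$ in $M$ lies in some $A_\zeta$. The traces $S\cap A_\eta$ are determined by the sets $A_\zeta\cap A_\eta$, which belong to $V$. By CH in $V$ there are at most $\aleph_1<\kappa$ of these. Thus (H) holds in $M$.

Finally, add $\theta$ Cohen reals to $M$. In $M[G]$ we have $\mathfrak c=\theta$, and Theorem 4.3 gives $\mathfrak n(\ell_\infty)\le\kappa$. On the other hand, $M[G]$ is a ccc extension of $V$, and the realization of $T$ in $M$ is still a realization there. Lemmas 3.2 and 2.1(a) give $\mathfrak n(\ell_\infty)\ge\kappa$. $\square$

In particular, if ZFC is consistent, the assertion $\mathfrak n(\ell_\infty)=\mathfrak c$ is independent of ZFC together with $\mathfrak c=\aleph_2$. Both models for this end with the addition of $\aleph_2$ Cohen reals. In both, therefore, the least size of a nonmeager set is $\aleph_1$, and $\aleph_2$ meager sets are needed to cover the line [4, §11.3]. So $\mathfrak n(\ell_\infty)$ is not determined by $\mathfrak c$ and the cardinals of Cichoń's diagram.

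Talagrand [15] showed that the weak and norm Borel sets of $\ell_\infty$ differ. In the model of Theorem 5.1, each norm open set $U$ is nevertheless a union of $\aleph_1<\mathfrak c$ weakly Borel sets. To see this, take a Kadec family $\mathscr G$ of size $\aleph_1$. Let $K$ range over the finite intersections of sets $\{g<q\}$, with $g\in\mathscr G$ and $q$ rational. Each $K$ is weakly $F_\sigma$, and the sets $K\cap W$ with $W$ weakly open form a base for the norm topology. Hence $U=\bigcup_K(K\cap W_K)$ for suitable weakly open sets $W_K$.

Some questions remain. The case $\kappa=\aleph_1$, $\theta>\aleph_2$ is not covered by Theorem 5.2; the proof extends to it whenever the ground model satisfies (H). We do not know whether Martin's axiom implies $\mathfrak n(\ell_\infty)=\mathfrak c$. Lemma 3.2 produces a net, and we have not determined how many perturbations are needed to recognize convergent sequences alone.
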